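# EXACT RATES FOR RECURSIVE AVERAGING ESTIMATORS OF A MULTIPLE REGRESSION FUNCTION WHEN THE NOISE IS SMALL

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function with bounded second derivatives is to be estimated at a point of $R^p$ where the design density is continuous and positive. We study the recursions $m_n=m_{n-1}+\Gamma_n(Y_n-m_{n-1})$ whose gain $\Gamma_n\in[0,1]$ is an arbitrary function of the design points seen so far. Isogai's estimators are of this form. For each noise level $0\le\sigma\le1$ we find a bound on the maximal root mean square error that one recursion attains at all sample sizes. Its order cannot be lowered at any sample size unless it is exceeded at an earlier one.

Without noise the bound is $n^{-1/p-1/(p+2)}$. The rate $n^{-2/p}$ is possible when the sample size is known in advance, while for $p\ge3$ Isogai's estimators with a symmetric kernel cannot beat $n^{-2/(p+2)}$. For $\sigma>0$ and $p\ge2$, the unavoidable loss at the worst sample size is a factor of order $\sigma^{-1/(p+2)}$. For $\sigma=0$ and $p\ge2$, the best almost sure rate of the maximal error is $n^{-2/(p+1)}$, even if all real gains are allowed.

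## 1. Introduction

Consider independent copies $(X_j,Y_j)$, $j\ge1$, of a pair with values in $R^p\times R$ such that
$$Y=m(X)+\sigma e,\qquad E[e|X]=0,\quad E[e^2|X]=1,\quad 0\le\sigma\le1 .$$
A point $x$ is fixed, at which the density $f$ of $X$ is continuous and positive. Let $\mathcal M$ be the class of $C^2$ functions $m$ with $|m(x)|\le1$ and $\|\nabla m(x)\|\le1$ whose Hessian has operator norm at most 2 everywhere.

Isogai [11] estimated $m(x)$ by the recursion
$$m_0=0,\qquad m_n=m_{n-1}+\Gamma_n(Y_n-m_{n-1}),\tag{1.1}$$
with the gain
$$\Gamma_n=\frac{aK_n}{nf_n},\qquad f_n=f_{n-1}+\frac an(K_n-f_{n-1}),\qquad K_n=h_n^{-p}K\Big(\frac{x-X_n}{h_n}\Big).\tag{1.2}$$
Here $K$ is a probability density, $f_0>0$, $0<a\le1$ and $0/0=0$. He proved strong consistency and, when the conditional variance is positive, asymptotic normality. For $h_n=n^{-\alpha/p}$ with $p/(p+4)<\alpha<1$ he found that $a=1-\alpha$ is best. This choice multiplies the asymptotic variance of the estimator of Ahmad and Lin [1] by $1-\alpha^2$.

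Hall and Patil [9], Mokkadem, Pelletier and Slaoui [14] and Kong and Xia [13] optimize wider families of weights for recursive density or regression estimators. In these works recursion affects only the constant in the risk. For nonrecursive estimators, Kohler and Krzyżak [12] and Bauer et al. [2] give optimal global rates without noise, and DeVore et al. [5] give minimax rates uniformly in the noise level. Berthier, Bach and Gaillard [3] study noiseless kernel stochastic gradient descent and observe that its rate is slower than the nonrecursive ones. Their lower bounds concern that algorithm, which is not of the form (1.1). We know of no earlier lower bound showing that (1.1) must lose a power of $n$ whatever its gain.

We ask how far (1.1) can be improved when the whole gain is free.

DEFINITION 1.1. A *rule* is a sequence of real Borel functions $\Gamma_n=\Gamma_n(X_1,\dots,X_n)$. It may depend on $\sigma$ and $f$. It is *convex* if $0\le\Gamma_n\le1$ for all $n$. Its risk is
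$$R_n=\sup_{m\in\mathcal M}\{E(m_n-m(x))^2\}^{1/2}.$$
We write $D_n$ for the random variable $\sup_{m\in\mathcal M}|m_n-m(x)|$, computed with $\sigma=0$.

REMARK 1.1. The rule (1.2) is convex, since $f_n\ge aK_n/n$. So are the rules of [1] and of Devroye and Wagner [6].

The answer is expressed through two sequences:
$$\chi_n=\max\Big\{n^{-2/p},\ \Big(\frac{\sigma^2}{n}\Big)^{\frac2{p+4}}\Big\},\tag{1.3}$$
$$\psi_n=\max\Big\{n^{-\frac1p-\frac1{p+2}},\ \Big(\frac{\sigma^2}{n^{p+1}}\Big)^{\frac2{p^2+2p+4}},\ \Big(\frac{\sigma^2}{n}\Big)^{\frac2{p+4}}\Big\}.\tag{1.4}$$
The first has the form of the rate in [5] for smoothness two. It is the order of the best risk of a convex rule built for one sample size. Our main result is that $\psi_n$ takes its place when the rule has to serve all sample sizes. One convex rule has $R_n\le C\psi_n$ for all $n$. Conversely, a convex rule with $R_n\le B\psi_n$ for all $n\le N$ has $R_N\ge b(B)\psi_N$. The constants do not depend on $\sigma$.

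For $n\ge2$ we have $\psi_n=\chi_n$ exactly when $\sigma^2\ge n^{-3/(p+1)}$. The loss is therefore invisible when $\sigma>0$ is fixed and $n\to\infty$.

The loss arises as follows. Giving weight to a point near $x$ moves the weighted centroid of the design points away from $x$. The rule must then either wait for other near points to restore the centroid, or use distant points, which arrive sooner but add bias through the curvature of $m$.

Section 2 collects the tools. Section 3 determines the best almost sure rate without noise, and Section 4 proves the result on $\psi_n$. Section 5 compares the best rule with (1.2) and with rules that know the sample size.

## 2. Preliminaries and Auxiliary Results

The letters $b,C,C_1,C_2$ stand for positive constants depending only on $p$, $f$ and $x$, unless we say otherwise. The values of $b$ and $C$ may change between occurrences. Put $U=X-x$ and $U_j=X_j-x$, and let $\mathcal F_n$ be generated by $U_1,\dots,U_n$.

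Choose $0<r_0\le1$ such that $f(x)/2\le f(x+u)\le2f(x)$ for $\|u\|\le r_0$. There are $\lambda,\Lambda>0$ with
$$P\{\|U\|\le t\}\le\Lambda t^p\quad(t>0),\qquad P\{\|U-v\|\le t\}\ge\lambda t^p\quad(\|v\|+t\le r_0).\tag{2.1}$$
Summation over dyadic shells gives, for $0<h<r$ and fixed $s>0$,
$$E[\|U\|^{-s};\,h<\|U\|\le r]\le
\begin{cases}Cr^{p-s}&s<p,\\ C(1+\log(r/h))&s=p,\\ Ch^{p-s}&s>p.\end{cases}\tag{2.2}$$

For a given rule let
$$\beta_{jn}=\prod_{i=j+1}^n(1-\Gamma_i),\qquad w_{jn}=\beta_{jn}\Gamma_j .$$
Then $m_n=\sum_{j\le n}w_{jn}Y_j$ and $\beta_{0n}+\sum_{j\le n}w_{jn}=1$. Define
$$\mu_n=\sum_{j\le n}w_{jn}U_j,\qquad S_n=\beta_{0n}+\sum_{j\le n}w_{jn}\|U_j\|^2,\qquad Q_n=\sum_{j\le n}w_{jn}^2 .$$
These start from $\mu_0=0$, $S_0=1$, $Q_0=0$ and satisfy
$$\begin{aligned}
\mu_n&=(1-\Gamma_n)\mu_{n-1}+\Gamma_nU_n,\\
S_n&=(1-\Gamma_n)S_{n-1}+\Gamma_n\|U_n\|^2,\\
Q_n&=(1-\Gamma_n)^2Q_{n-1}+\Gamma_n^2 .
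\end{aligned}\tag{2.3}$$

LEMMA 2.1. *Every rule has $\|\mu_n\|\le D_n$. A convex rule has $S_n\le D_n\le S_n+\|\mu_n\|$ and*
$$\max\{p^{-1}E\|\mu_n\|^2,\ ES_n^2,\ \sigma^2EQ_n\}\le R_n^2\le2E\|\mu_n\|^2+2ES_n^2+\sigma^2EQ_n .$$

PROOF. Given the design, the error has variance $\sigma^2Q_n$ and mean
$$\sum_{j\le n}w_{jn}(m(X_j)-m(x))-\beta_{0n}m(x).$$
For a convex rule Taylor's formula bounds the modulus of this mean by $\|\mu_n\|+S_n$. The mean equals $v'\mu_n$ for $m(u)=v'(u-x)$ with $\|v\|=1$, and it equals $S_n$ for $m(u)=\|u-x\|^2-1$. These functions belong to $\mathcal M$, and the assertions follow. ∎

The next lemma is a form of Chung's lemma [4].

LEMMA 2.2. *Let $y_n\ge0$, $v_n>0$ and $H>0$. Suppose that for $n>n_1\ge1$*
$$y_n\le(1-q_n)y_{n-1}+Hq_nv_n,\qquad 60/n\le q_n\le1,\qquad v_{n-1}\le\Big(\frac n{n-1}\Big)^4v_n .$$
*Then $y_n\le\max\{2H,\,y_{n_1}/v_{n_1}\}\,v_n$ for $n\ge n_1$.*

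PROOF. We have $(n/(n-1))^4\le1+30/n\le1+q_n/2$. Hence $(1-q_n)v_{n-1}\le(1-q_n/2)v_n$, and induction applies. ∎

Suppose that $\mu_{n-1}\neq0$. We call step $n$ a *correction at distance $\rho$* if
$$\Big\|U_n+\rho\frac{\mu_{n-1}}{\|\mu_{n-1}\|}\Big\|\le\frac\rho2,\qquad \Gamma_n=\frac{\|\mu_{n-1}\|}{\|\mu_{n-1}\|+\rho}.\tag{2.4}$$
A correction is *possible* when $\mu_{n-1}\ne0$ and the first condition holds. If $2\rho\le r_0$ and $\mu_{n-1}\ne0$, this has conditional probability between $\lambda(\rho/2)^p$ and $\Lambda(2\rho)^p$, given $\mathcal F_{n-1}$.

Nonnegative weights with centroid $x$ are familiar in nonrecursive smoothing; see Hall and Presnell [10]. The step (2.4) is in the spirit of Gilbert's minimum norm algorithm [8]. Selecting incoming points to reduce an imbalance is also the idea of online thinning [7].

LEMMA 2.3. *For a convex rule, a correction at distance $\rho$ gives*
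$$\|\mu_n\|\le\tfrac12\|\mu_{n-1}\|,\qquad S_n+5\rho\|\mu_n\|\le S_{n-1}+5\rho\|\mu_{n-1}\|,\qquad Q_n\le Q_{n-1}+\rho^{-2}\|\mu_{n-1}\|^2 .$$

PROOF. By (2.3), $\mu_n=\Gamma_n(U_n+\rho\mu_{n-1}/\|\mu_{n-1}\|)$. Also $\Gamma_n\le\|\mu_{n-1}\|/\rho$. This gives the first and third inequalities. The second follows from the first and from $\Gamma_n\|U_n\|^2\le\frac94\rho\|\mu_{n-1}\|$. ∎

LEMMA 2.4. *Let $\{\varepsilon_n\}$ be either $\{\chi_n\}$ or $\{\psi_n\}$, and put*
$$M_n=\max\{1,\sigma^2/\varepsilon_n^2\},\qquad d_n=(M_n/n)^{1/p}.$$

(a) *We have $\varepsilon_1=1$, and $(k/n)^2\le\varepsilon_n/\varepsilon_k\le(k/n)^{2/(p+4)}$ for $k\le n$.*

(b) *If $\varepsilon=\chi$, then $d_n=\chi_n^{1/2}$. If $\varepsilon=\psi$, then $d_n=\min\{\psi_n^{1/2},\,n\psi_n^{1+p/2}\}$.*

(c) *The ratio $\varepsilon_n/d_n$ is nonincreasing and at most $n^{-1/(p+4)}$.*

(d) *If $\varepsilon=\psi$ and $\psi_N>\chi_N$, then $d_n=n\psi_n^{1+p/2}$ for all $n\le N$.*

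PROOF. All the exponents of $1/n$ in (1.3) and (1.4) lie in $[2/(p+4),2/p]$. This gives (a).

Let $\psi_n^*$ be the larger of the first two terms in (1.4), so that $\psi_n=\max\{\chi_n,\psi_n^*\}$. Put $d(t)=(\max\{1,\sigma^2/t^2\}/n)^{1/p}$. Direct calculation shows that
$$d(t)\le t^{1/2}\iff t\ge\chi_n,\qquad d(t)\le nt^{1+p/2}\iff t\ge\psi_n^*,$$
with equality at the respective endpoints. This gives (b).

The sequence $n\psi_n^{p/2}$ is nondecreasing and at least $n^{1/(p+2)}$. Hence (c) follows from (a) and (b).

Finally, $\psi_n^*$ decreases faster than the third term of (1.4). Thus $\psi_N>\chi_N$ implies $\psi_n=\psi_n^*$ for $n\le N$, which gives (d). ∎

LEMMA 2.5. *Let the rule be convex.*

(a) *For a set $J\subset\{1,\dots,N\}$ determined by the design,*
$$E\sum_{j\in J}w_{jN}\le\{E|J|\cdot\min(1,R_N^2/\sigma^2)\}^{1/2},$$
*where the minimum is 1 if $\sigma=0$.*

(b) *If $0<r\le1$ and $R_N\le r^2/4$, then*
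$$r^{-2}ES_N\le\frac14,\qquad E\sum_{j\le N,\ \|U_j\|\le r}w_{jN}\ge\frac34 .\tag{2.5}$$
*If in addition $k\le N$ and $r^2\le\eta\chi_k$ with $\eta\le1$, the indices $j\le k$ contribute at most $C\eta^{p/4}$ to the last expectation.*

(c) *$R_N\ge b\chi_N$ for every $N$.*

PROOF. Part (a) follows from the Cauchy–Schwarz inequality, $Q_N\le1$ and Lemma 2.1. For (2.5), note that
$$\beta_{0N}+\sum_{j\le N,\ \|U_j\|>r}w_{jN}\le S_N/r^2,\qquad ES_N\le R_N.$$
Under the additional assumption, the expected number of $j\le k$ with $\|U_j\|\le r$ is at most
$$\Lambda\eta^{p/2}k\chi_k^{p/2}=\Lambda\eta^{p/2}\max\{1,\sigma^2/\chi_k^2\},$$
by Lemma 2.4(b). Since $R_N\le\chi_k$, part (a) gives the stated bound.

For (c), take $k=N$ and $r^2=\eta\chi_N$. When $\eta$ is small the two conclusions of (b) are incompatible, so $R_N>r^2/4$. ∎

## 3. Strong pointwise rate

This section concerns $D_n$, the maximal error without noise. For large $n$ let
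$$\phi_n=n^{-2/(p+1)}\quad(p\ge2),\qquad \phi_n=(n\log n)^{-1}\quad(p=1).$$
When $p\ge2$ we use the same formula for all $n\ge1$. A *dyadic* integer is a power of 2.

THEOREM 3.1. *There is a convex rule with $\limsup_n D_n/\phi_n\le C$ with probability one (w.p.1).*

PROOF. Let $A\ge1$ be a constant, chosen below. Take $n_1\ge4$ with $A\phi_{n_1}^{1/4}\le1$ and $\phi_{n_1}^{1/2}\le r_0$. For $n>n_1$ put
$$\Gamma_n=\frac{A\phi_n}{\|U_n\|}\quad\text{if}\quad \phi_n^{3/4}\le\|U_n\|\le\phi_n^{1/2}\ \text{ and }\ U_n'\mu_{n-1}\le-\tfrac12\|U_n\|\,\|\mu_{n-1}\|.$$
In all other cases put $\Gamma_n=0$. Then $0\le\Gamma_n\le A\phi_n^{1/4}\le1$ for $n>n_1$.

The permitted directions contain a cone of fixed aperture, and
$$n\phi_n\int_{\phi_n^{3/4}}^{\phi_n^{1/2}}t^{p-2}\,dt$$
tends to a positive finite limit. Hence, for large $n$,
$$bA/n\le E[\Gamma_n|\mathcal F_{n-1}]\le CA/n,$$
with $b$ and $C$ independent of $A$. Fix $A$ so that $bA\ge8$.

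The sum of $\Gamma_n-E[\Gamma_n|\mathcal F_{n-1}]$ over $k<n\le2k$ has variance at most $CA^2\phi_k^{1/4}$, which is summable over dyadic $k$. Chebyshev's inequality and the Borel–Cantelli lemma show that, w.p.1, for all large dyadic $k$,
$$\sum_{k<n\le2k}\Gamma_n\ge3,\qquad\text{and so}\qquad\beta_{k,2k}\le e^{-3}.\tag{3.1}$$

If $\Gamma_n>0$, put $y=(1-\Gamma_n)\|\mu_{n-1}\|$ and $\delta=A\phi_n$. The angle condition gives
$$\|\mu_n\|^2\le y^2-y\delta+\delta^2\le\max\{y,\delta\}^2.$$
By induction, for $n\ge k\ge n_1$,
$$\|\mu_n\|\le\max\{\beta_{kn}\|\mu_k\|,A\phi_k\},\qquad S_n\le\beta_{kn}S_k+\phi_k .$$
Thus $T_n=S_n+\|\mu_n\|$ satisfies
$$T_n\le\beta_{kn}T_k+(A+1)\phi_k.\tag{3.2}$$
Since $\phi_k\le4\phi_{2k}$ and $4e^{-3}<1$, relations (3.1) and (3.2) bound $\limsup T_k/\phi_k$ along dyadic $k$ by a constant. Relation (3.2) extends such a bound to all $n$. As $D_n\le T_n$, the theorem follows. ∎

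THEOREM 3.2. *Consider any rule if $p\ge2$, and any convex rule if $p=1$. Then $\limsup_nD_n/\phi_n\ge b$ w.p.1.*

PROOF. *The case $p\ge2$.* We first record three properties of the design. Fix $\theta$ with $1/p<\theta<2/(p+1)$, and put
$$V_k=\phi_k\sum_{k<j\le2k}\frac{1\{\|U_j\|^2\le\phi_k\}}{\|U_j\|},\qquad
H_N=\sum_{j\le N}\Big(\frac Nj\Big)^{1/6}\phi_j\frac{1\{\|U_j\|^2\le\phi_N\}}{\|U_j\|}.$$
With $k$ and $N$ dyadic, the following hold w.p.1:
$$\|U_j\|>j^{-\theta}\text{ for large }j,\qquad V_k\le C_1\text{ for large }k,\qquad\liminf_NH_N\le C_1 .\tag{3.3}$$

The first property follows from (2.1) and the Borel–Cantelli lemma. For the second, we may therefore omit the terms with $\|U_j\|\le(2k)^{-\theta}$. By (2.2), the remaining sum has mean at most $Ck\phi_k^{(p+1)/2}=C$ and variance at most $C\phi_k(2k)^\theta$. These variances are summable over dyadic $k$.

For the third, $EH_N\le C$ by (2.2), because $1/6+2/(p+1)<1$. Each fixed $U_j\ne0$ eventually drops out of $H_N$. Hence the lower limit is constant w.p.1 by the zero-one law, and Fatou's lemma bounds this constant.

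Fix a design sequence satisfying (3.3) and with all $U_j\neq0$. Suppose that $D_n\le b\phi_n$ for all large $n$. We have $\Gamma_j(U_j-\mu_{j-1})=\mu_j-\mu_{j-1}$, and $\|\mu_{j-1}\|=o(\|U_j\|)$. Therefore, for large $j$,
$$|\Gamma_j|\le6b\phi_j/\|U_j\|.\tag{3.4}$$

Take a $C^2$ function $g$ with $0\le g\le1=g(0)$ that vanishes outside the unit ball. For a suitable $C_2$, the function $u\mapsto r^2g((u-x)/r)/C_2$ lies in $\mathcal M$ whenever $0<r\le1$. Hence, for large $k$ and all $n\ge k$, the sums
$$z_n^{(k)}=\sum_{j\le n}w_{jn}\,g(U_j/\phi_k^{1/2})$$
satisfy $|z_n^{(k)}-1|\le C_2b$. For $k\le j\le2k$,
$$z_{2k}^{(k)}=\beta_{j,2k}\,z_j^{(k)}+\sum_{j<i\le2k}\beta_{i,2k}\,\Gamma_i\,g(U_i/\phi_k^{1/2}).$$
Put $\beta_k^*=\max_{k\le j\le2k}|\beta_{j,2k}|$. By (3.3) and (3.4), for large dyadic $k$,
$$(1-C_2b)\beta_k^*\le1+C_2b+6bC_1\beta_k^* .$$
If $b$ is small, this gives $\beta_k^*\le2^{1/6}$.

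Multiplying over dyadic blocks, we obtain $|\beta_{jN}|\le(2N/j)^{1/6}$ for all large $j$ and all dyadic $N\ge j$. The finitely many remaining $j$ do not contribute to $z_N^{(N)}$ once $N$ is large. Consequently
$$1-C_2b\le z_N^{(N)}\le12bH_N$$
for all large dyadic $N$. For small $b$ this contradicts (3.3).

*The case $p=1$.* Let $k$ run through the numbers $2^{4^i}$, and put $\delta_j=3b\phi_j$. Let $F_k$ be the event that
$$|U_j|>2\delta_j\ \text{ for all }k<j\le k^4,\qquad\text{and}\qquad\sum_{k<j\le k^4}\frac{\delta_j}{|U_j|}\le\frac14\log k .$$
The first requirement fails with probability at most $Cb$. By (2.2), $E[\delta_j/|U_j|;\,|U_j|>2\delta_j]\le Cb/j$ for large $j$. Markov's inequality thus gives $P(F_k)\ge1/2$ for all large $k$, if $b$ is small.

These events are independent, so w.p.1 infinitely many of them occur. Also $P\{\min_{j\le k}U_j^2<k^{-3}\}\le\Lambda k^{-1/2}$. Hence, w.p.1, $S_k\ge k^{-3}$ for all large $k$ in our sequence.

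Suppose that $D_n\le b\phi_n$ for all large $n$. Then $\Gamma_j|U_j|\le|\mu_j|+|\mu_{j-1}|\le\delta_j$ for large $j$. If $k$ is large and $F_k$ occurs, we get $\Gamma_j\le1/2$ for $k<j\le k^4$, and so
$$D_{k^4}\ge S_{k^4}\ge S_k\exp\Big(-2\sum_{k<j\le k^4}\Gamma_j\Big)\ge k^{-7/2}>b\phi_{k^4}.$$
This contradiction ends the proof. ∎

## 4. Mean square rate

We now allow every $0\le\sigma\le1$. Let $\varepsilon_n$, $M_n$ and $d_n$ be as in Lemma 2.4. Choose $A\ge3$, and then $n_1$, so that
$$\lambda A^p\ge60,\qquad\Lambda A^{-p}\le\lambda2^{-p}/4,\qquad 2A^2n_1^{-1/(p+4)}\le r_0 .$$
Put $h_n=Ad_n$ and $\rho_n=A^2\varepsilon_n/d_n$. By Lemma 2.4, $\rho_n$ is nonincreasing, $\rho_n\ge Ah_n$, and $2\rho_n\le r_0$ for $n\ge n_1$.

Our rule has $\Gamma_n=0$ for $n\le n_1$. For $n>n_1$ it is
$$\Gamma_n=\begin{cases}1/M_n&\text{if }\|U_n\|\le h_n,\\[2pt]
\|\mu_{n-1}\|/(\|\mu_{n-1}\|+\rho_n)&\text{if a correction at distance }\rho_n\text{ is possible},\\[2pt]
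0&\text{otherwise.}\end{cases}\tag{4.1}$$
The first two cases exclude each other because $\rho_n/2>h_n$. We call the first case an *admission*. Besides $n$ and $m_n$, the rule stores only the vector $\mu_n$.

LEMMA 4.1. *Put $v_n=d_n^2/(n^2\varepsilon_n^p)$. For all $n\ge1$ the rule (4.1) satisfies*
$$E\|\mu_n\|^2\le Cv_n,\qquad EQ_n\le C/M_n,\qquad ES_n^2\le C\varepsilon_n^2 .$$

PROOF. For $n\le n_1$ we have $\mu_n=0$, $Q_n=0$, $S_n=1$ and $\varepsilon_n\ge n_1^{-2}$, so the bounds hold. For $n>n_1$ put
$$\pi_n=P\{\|U\|\le h_n\},\qquad q_n=\pi_n/M_n,\qquad\tau_n=\lambda(\rho_n/2)^p .$$
The choice of $A$ gives $60/n\le q_n\le\pi_n\le\tau_n/4\le1/4$.

By Lemma 2.4(b), $v_n$ equals $\chi_n^{1-p}n^{-2}$ or $\min\{\psi_n^{1-p}n^{-2},\psi_n^2\}$. Hence each of the sequences $v_n$, $1/M_n$ and $\varepsilon_n^2$ satisfies the ratio condition of Lemma 2.2. Note also that $\tau_nv_n$ is a constant multiple of $d_n^{p+2}M_n^{-2}$.

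An admission is independent of $\mathcal F_{n-1}$ and gives $\|\mu_n\|^2\le2\|\mu_{n-1}\|^2+2h_n^2M_n^{-2}$. With Lemma 2.3 this yields
$$\begin{aligned}E\|\mu_n\|^2&\le(1+\pi_n-\tfrac34\tau_n)E\|\mu_{n-1}\|^2+2\pi_nh_n^2M_n^{-2}\\
&\le(1-\tfrac12\tau_n)E\|\mu_{n-1}\|^2+C\tau_nv_n .\end{aligned}$$
Lemma 2.2 gives the first bound.

Next, by (2.3) and Lemma 2.3,
$$EQ_n\le(1-q_n)EQ_{n-1}+q_n/M_n+\Lambda(2\rho_n)^p\rho_n^{-2}E\|\mu_{n-1}\|^2 .$$
The last term is at most $C\tau_nv_nd_n^{-2}\le C/(nM_n)\le Cq_n/M_n$. Lemma 2.2 gives the second bound.

Finally let $T_n=S_n+5\rho_n\|\mu_n\|$. Lemma 2.3 and the monotonicity of $\rho_n$ show that $T_n\le T_{n-1}$ except at an admission. At an admission,
$$T_n\le(1-M_n^{-1})T_{n-1}+M_n^{-1}\cdot6h_n\rho_n,\qquad h_n\rho_n=A^3\varepsilon_n .$$
Convexity of the square gives $ET_n^2\le(1-q_n)ET_{n-1}^2+Cq_n\varepsilon_n^2$. Lemma 2.2 gives the third bound. ∎

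THEOREM 4.1. *For every $0\le\sigma\le1$, the convex rule (4.1) with $\varepsilon_n=\psi_n$ satisfies $R_n\le C\psi_n$ for all $n\ge1$.*

PROOF. Here $v_n\le\psi_n^2$ and $\sigma^2/M_n\le\psi_n^2$. Apply Lemmas 2.1 and 4.1. ∎

The converse rests on the next lemma. It limits the weight that a convex rule can place near $x$ while its centroid stays small.

LEMMA 4.2. *Consider a convex rule, integers $0\le k<n\le N$ and numbers $h,r>0$. Put*
$$J=\{j:\ k<j\le n,\ h<\|U_j\|\le r\},\qquad\Delta=\max_{k\le l\le n}(E\|\mu_l\|^2)^{1/2}.$$
*Then*
$$E\sum_{j\in J}w_{jN}\le\frac1{r^2}E\sum_{k<i\le n}w_{iN}\|U_i\|^2+\frac{C\Delta}{h}\{nr^p+(nr^p)^{1/2}\}.\tag{4.2}$$

PROOF. For $j\in J$ put $t_j=r^2/\|U_j\|\ge r$. Let $l_j$ be the largest $l\in[j,n]$ such that $\|U_i\|>t_j$ for all $j<i\le l$. No later element of $J$ lies in $(j,l_j]$, so the intervals $[j,l_j]$, $j\in J$, are disjoint.

We have $\sum_{i\le l}w_{iN}U_i=\beta_{lN}\mu_l$, with $0\le\beta_{lN}\le1$. Subtracting this identity at $l=j-1$ from the one at $l=l_j$ gives
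$$w_{jN}\|U_j\|\le\|\mu_{j-1}\|+\|\mu_{l_j}\|+t_j^{-1}\sum_{j<i\le l_j}w_{iN}\|U_i\|^2 .$$
Divide by $\|U_j\|$ and sum over $J$:
$$\sum_{j\in J}w_{jN}\le\frac1{r^2}\sum_{k<i\le n}w_{iN}\|U_i\|^2+\sum_{j\in J}\frac{\|\mu_{j-1}\|}{\|U_j\|}+\sum_{j\in J}\frac{\|\mu_{l_j}\|}{\|U_j\|}.\tag{4.3}$$
Since $U_j$ is independent of $\mu_{j-1}$, the middle sum on the right has mean at most $\Lambda\Delta nr^p/h$.

In the last sum, at most one index has $l_j=n$. Its expected contribution is at most
$$h^{-1}E[\|\mu_n\|;\,J\ne\emptyset]\le\Delta h^{-1}(\Lambda nr^p)^{1/2}.$$
For the other indices, let $k<j\le l<n$ and define
$$G_{jl}=\{j\in J,\ \|U_i\|>t_j\text{ for all }j<i\le l\}\in\mathcal F_l .$$
For fixed $l$ these events are disjoint. On $G_{jl}$, the equality $l_j=l$ means that $\|U_{l+1}\|\le t_j$. Given $\mathcal F_l$, this has probability at most $\Lambda t_j^p$. Hence
$$E\sum_{j\in J,\ l_j<n}t_j^{-p}\|\mu_{l_j}\|^2\le\Lambda\sum_{k<l<n}E\|\mu_l\|^2\le\Lambda n\Delta^2 .$$
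On the other hand, (2.2) gives
$$E\sum_{j\in J}t_j^p\|U_j\|^{-2}=r^{2p}E\sum_{j\in J}\|U_j\|^{-p-2}\le Cnr^{2p}h^{-2}.$$
By the Cauchy–Schwarz inequality, the indices with $l_j<n$ contribute at most $C\Delta nr^p/h$ to the mean of the last sum in (4.3). This proves (4.2). ∎

THEOREM 4.2. *For every $B\ge1$ there is $b(B)>0$, depending only on $B,p,f,x$, with the following property. Let $0\le\sigma\le1$ and $1\le n_0\le N$. If a convex rule satisfies $R_n\le B\psi_n$ for $n_0\le n\le N$, then*
$$R_N\ge b(B)\min\{\psi_N,\chi_{n_0}\}.$$
*In particular, $R_N\ge b(B)\psi_N$ when $n_0=1$.*

PROOF. If $\psi_N=\chi_N$, use Lemma 2.5(c). Assume now that $\psi_N>\chi_N$, and take $\varepsilon=\psi$ in Lemma 2.4. For $0<\eta<1$ put $r^2=\eta\min\{\psi_N,\chi_{n_0}\}$, and suppose that $R_N\le r^2/4$. We shall contradict (2.5) when $\eta$ is small.

By Lemma 2.5(b), the indices $j\le n_0$ contribute at most $C\eta^{p/4}$ to the expected weight in (2.5).

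Split $(n_0,N]$ into blocks $(k,n]$, with $k=2^in_0<N$ and $n=\min\{2k,N\}$. For each block put
$$s_k=r^2/\psi_k,\qquad h^{(k)}=d_ks_k^{p/8}.$$
Lemma 2.4(a) gives $s_k\le\eta(k/N)^{2/(p+4)}$. Summing over the blocks, we obtain
$$\sum_ks_k^{p/8}\le C\eta^{p/8},\qquad\sum_ks_k^{p^2/8}\le C\eta^{p^2/8}.\tag{4.4}$$

Consider first the indices with $\|U_j\|\le h^{(k)}$ in their block. Their expected total number is at most
$$\Lambda\sum_kM_ks_k^{p^2/8}\le CM_N\eta^{p^2/8}.$$
Since $R_N\le\psi_N$, Lemma 2.5(a) bounds their expected weight by $C\eta^{p^2/16}$.

To the remaining indices of a block we apply Lemma 4.2, with $h=h^{(k)}$. Here $\Delta\le p^{1/2}B\psi_k$. Since $k\psi_k^{p/2}\ge1$ and $s_k\le1$,
$$nr^p+(nr^p)^{1/2}\le4k\psi_k^{p/2}s_k^{p/4}.$$
Moreover $d_k=k\psi_k^{1+p/2}$ by Lemma 2.4(d). The last term of (4.2) is therefore at most $CBs_k^{p/8}$. The first terms on the right of (4.2), summed over all blocks, are at most $r^{-2}ES_N\le1/4$.

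Combining these bounds with (2.5) and (4.4), we get
$$\frac34\le\frac14+C\eta^{p/4}+C\eta^{p^2/16}+CB\eta^{p/8}.$$
This is false for a sufficiently small $\eta=\eta(B)$, and the theorem follows. ∎

COROLLARY 4.1. *Let $\sigma=0$. Every convex rule satisfies*
$$\limsup_{n\to\infty}\,n^{\frac1p+\frac1{p+2}}R_n\ge b,$$
*and the upper limit is finite for the rule of Theorem 4.1. Whenever the upper limit is finite, the lower limit is positive.*

PROOF. Suppose that $R_n\le B\psi_n$ for all $n\ge n_0$. Since $\psi_N\le\chi_{n_0}$ for large $N$, Theorem 4.2 gives $\liminf R_N/\psi_N\ge b(B)$. This proves the last assertion. Taking $B=1$ gives the first, with $b=\min\{1,b(1)\}$. The remaining assertion is Theorem 4.1. ∎

## 5. Optimal Choice of the Gain

We first show that the gap between $\psi_n$ and $\chi_n$ comes from the demand for accuracy at many sample sizes.

THEOREM 5.1. *For every $N\ge1$ and $0\le\sigma\le1$, the infimum of $R_N$ over convex rules lies between $b\chi_N$ and $C\chi_N$.*

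PROOF. The lower bound is Lemma 2.5(c). For the upper bound, use (4.1) with $\varepsilon=\chi$ up to time $k=\lceil N/2\rceil$. Write $M=M_k$ and $d=d_k=\chi_k^{1/2}$, so that $Nd^p\ge1$. Lemma 4.1 gives
$$E\|\mu_k\|^2\le Cd^2/M^2,\qquad EQ_k\le C/M,\qquad ES_k^2\le Cd^4 .$$

Let $A_1\ge1$ be a constant and put $\rho^{(i)}=A_12^{i/p}d$. Let $I\ge0$ be the number of $i\ge1$ with $2\rho^{(i)}\le r_0$. For $1\le i\le I$ we have $2^i\le N/2$. After time $k$, take consecutive periods of lengths
$$\lfloor N2^{-i-1}\rfloor\ge N2^{-i-2},\qquad i=1,\dots,I.$$
They end by time $N$. In period $i$ make a correction at distance $\rho^{(i)}$ whenever one is possible. All other gains after time $k$ are zero.

By Lemma 2.3, period $i$ multiplies $E\|\mu\|^2$ by at most
$$\exp\{-\tfrac3{16}\lambda(A_1/2)^pNd^p\}\le1/64,$$
if $A_1$ is large. Thus the centroid $\mu^{(i)}$ at the start of period $i$ has $L^2$ norm at most $C8^{-i}d/M$.

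During that period, $S$ grows by at most $5\rho^{(i)}\|\mu^{(i)}\|$ and $Q$ grows by at most $\frac43\|\mu^{(i)}\|^2/(\rho^{(i)})^2$. Summing over $i$ gives $ES_N^2\le Cd^4$ and $EQ_N\le C/M$.

Finally, $2\rho^{(I+1)}>r_0$ implies $8^{-I}\le2^{-I/p}\le Cd$. Hence $E\|\mu_N\|^2\le Cd^4$. Lemma 2.1 now gives $R_N\le C\chi_k\le C\chi_N$. ∎

The term $\chi_{n_0}$ in Theorem 4.2 therefore cannot be removed, because a rule may aim at time $n_0$ and then stop updating.

We turn to (1.2). Call a rule *even* if its gains do not change when any one $U_j$ is replaced by $-U_j$. If $K(-u)=K(u)$, the rule (1.2) is even for every choice of $a$, $f_0$ and $\{h_n\}$.

THEOREM 5.2. *For every even convex rule, every $0\le\sigma\le1$ and every $n\ge2$,*
$$R_n\ge b\times\begin{cases}n^{-1}&p=1,\\(n\log n)^{-1/2}&p=2,\\ n^{-2/(p+2)}&p\ge3.\end{cases}$$

PROOF. Put $r^2=4R_n$. We may assume that $r\le r_0$. Choose $h$ with $\Lambda nh^p=1/4$, and let $J=\{j\le n:h<\|U_j\|\le r\}$. Since the weights are at most 1, relation (2.5) gives $E\sum_{j\in J}w_{jn}\ge1/2$.

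Condition on the unordered pairs $\{U_j,-U_j\}$, $j\le n$. The weights and the set $J$ are then fixed, and the $U_j$ remain independent. For $j\in J$ each of the two values has probability at least $1/5$. Computing the conditional variance of $\mu_n$ gives
$$E\|\mu_n\|^2\ge\tfrac12E\sum_{j\in J}w_{jn}^2\|U_j\|^2 .$$
By the Cauchy–Schwarz inequality and Lemma 2.1,
$$\tfrac14\le2pR_n^2\cdot nE[\|U\|^{-2};\,h<\|U\|\le r].$$
By (2.2), the last expectation is at most $Cn$, $C\log n$ and $CR_n^{(p-2)/2}$ in the three cases respectively. The result follows. ∎

For $\sigma=0$ the exponents of $1/n$ are as follows, with logarithms ignored.

| | general $p$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| Even convex rules, $R_n$ (at most) | $\max\{\frac1p,\frac2{p+2}\}$ | $1$ | $1/2$ | $2/5$ |
| Best convex rule, $D_n$ w.p.1 | $\frac2{p+1}$ | $1$ | $2/3$ | $1/2$ |
| Best convex rule, $R_n$ | $\frac1p+\frac1{p+2}$ | $4/3$ | $3/4$ | $8/15$ |
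| Convex rule with known sample size, $R_n$ | $\frac2p$ | $2$ | $1$ | $2/3$ |

For positive noise we compare rules by a criterion that takes all sample sizes into account.

DEFINITION 5.1. For $0<\sigma\le1$, the *loss factor* of a rule is $\sup_{n\ge1}R_n/\chi_n$. Let $L(\sigma)$ be the infimum of the loss factor over convex rules.

THEOREM 5.3. *If $p\ge2$, then for $0<\sigma\le1$*
$$b\,\sigma^{-1/(p+2)}\le L(\sigma)\le C\sigma^{-1/(p+2)} .$$
*If $p=1$, the same holds with the lower bound multiplied by $(\log(e/\sigma))^{-4/3}$.*

PROOF. Regard $n$ as a real variable. The ratio $\psi_n/\chi_n$ is nondecreasing up to $n=\sigma^{-p/2}$ and nonincreasing afterwards. Its value at that point is $\sigma^{-1/(p+2)}$. The upper bound thus follows from Theorem 4.1.

Now take a convex rule with finite loss factor $L$, which is positive by Lemma 2.5(c). Put $N=\lfloor\sigma^{-p/2}\rfloor$ and $r^2=4LN^{-2/p}$. Then $R_n\le Ln^{-2/p}$ for $n\le N$. Let $0<\xi<1$ be a constant, chosen below. If $r^p>\xi$, then $L\ge bN^{2/p}$, which suffices.

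Otherwise (2.5) holds. Put $n_0=\lfloor\xi r^{-p}\rfloor$, so that $\xi/2\le n_0r^p\le\xi$. Use the blocks $(k,n]$ from the proof of Theorem 4.2, now with
$$h^{(k)}=(\xi_k/k)^{1/p},\qquad\xi_k=\begin{cases}\xi(k/N)^{1/2}&p\ge2,\\ \xi/\log(eN)&p=1.\end{cases}$$
Consider the indices $j\le n_0$ with $\|U_j\|\le r$, together with the indices having $\|U_j\|\le h^{(k)}$ in their block. Their expected number is at most $C\xi$. Fix $\xi$ so that this is at most $1/4$.

Apply Lemma 4.2 in each block, using $\Delta\le p^{1/2}Lk^{-2/p}$ and $nr^p\ge\xi/2$. With (2.5) this gives
$$\frac34\le\frac14+\frac14+C\sum_k\frac{Lk^{-2/p}\,kr^p}{h^{(k)}}\le\frac12+\frac{CL^{1+p/2}}{N}\sum_kk^{1-1/p}\xi_k^{-1/p}.$$
The last sum is at most $CN^{1-1/p}$ if $p\ge2$, and at most $C\log^2(eN)$ if $p=1$. Hence $L\ge bN^{2/(p(p+2))}$ in the first case, and $L\ge bN^{2/3}(\log(eN))^{-4/3}$ in the second. These are the asserted bounds. ∎

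COROLLARY 5.1. *Let $p\ge3$, $0<\sigma\le1$ and $K(-u)=K(u)$. For every choice of $a$, $f_0$ and $\{h_n\}$, the loss factor of (1.2) is at least $b\sigma^{-2/(p+2)}$. Up to a constant, this is the square of the smallest loss factor of a convex rule.*

PROOF. Apply Theorem 5.2 at $n=\lfloor\sigma^{-p/2}\rfloor$, or Lemma 2.5(c) if this integer is 1. Then compare with Theorem 5.3. ∎

REMARK 5.1. The mean square lower bounds are proved for gains in $[0,1]$. We have not determined the best mean square rate for arbitrary real gains. The results also do not cover gains that depend on the responses, or estimators that keep several running averages of the responses, such as recursive local linear estimators.
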